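\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Wa}{\mathsf{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{\bf The mean absolute distance between fractional Gaussian processes:
a threshold at $H=1/2$, with an application to robust estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

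\begin{document}
\maketitle

\begin{abstract}
We study the smallest mean absolute shift that turns one centered stationary
Gaussian sequence into another. Both spectral densities are assumed to lie between
constant multiples of $|\lambda|^{1-2H}$, as that of fractional Gaussian noise does.
No smoothness is required. For $1/2\le H<1$, this distance is equivalent to the
Hellinger distance between the spectra. For $0<H<1/2$ it is not. Up to a power of an
iterated logarithm, it is then the largest Hellinger distance carried by a single
octave of frequencies. As an application, suppose that $H$ and the spectral bounds are
known and that the observations are shifted arbitrarily, by $\epsilon$ on average. The
minimax asymptotic bias of a spectral estimator in Hellinger loss is of order
$\epsilon$ if $H\ge1/2$, and of order $\epsilon\sqrt{\log(1/\epsilon)}$ if $H<1/2$.
\end{abstract}

\section{Introduction}

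The increments of a fractional Brownian motion with Hurst exponent $H\in(0,1)$
\citep{MVN} form a stationary Gaussian sequence whose spectral density is comparable
to $|\lambda|^{1-2H}$. For $H>1/2$ the density has a pole at the origin and the
sequence has long memory. For $H<1/2$ it vanishes there and the sequence is
antipersistent. In applications, the power law is usually multiplied by an unknown
factor that is bounded above and below.

Recorded data rarely follow such a model exactly. Estimators designed to resist
outliers are studied by \citet{Co08} and \citet{LL}, and the effect of round-off on
long memory by \citet{LSL}. To deal with rounding, \citet{CK} proposed to estimate $H$
from the expectiles of \citet{NP}. Their motivation is that expectiles have a finite
local-shift sensitivity in the sense of \citet{Hampel}: moving the observations by
$\epsilon$ on average moves the statistic by $O(\epsilon)$. Lipschitz scores give the
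same protection to any fixed number of covariances. This raises the question of whether
the whole dependence structure can be estimated with a bias proportional to the average
shift. Optimal rates under local perturbations are known for several problems with
independent observations \citep{CD,PP}, and \citet{Liu} treat the corruption of
individual coordinates. These results do not apply to a single trajectory with
fractional dependence.

The answer is governed by the distance $\bar\rho$ of \citet{GNS}, the least value of
$\E|X_0-Y_0|$ over stationary couplings. Distances of this type underlie qualitative
robustness for time series \citep{PG}. For Gaussian sequences, Gray, Neuhoff and
Shields showed that the root mean square version equals the Hellinger distance between
the spectral densities. For the absolute error they obtained bounds: the Hellinger
distance from above, and the difference of the standard deviations from below, both up
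to constants. The lower bound vanishes when the variances agree. \citet{RS} construct
further optimal stationary couplings, but to our knowledge the order of $\bar\rho$
between fractional processes has not been determined.

We show that there is a threshold at $H=1/2$. Let both spectral densities be
comparable to $|\lambda|^{1-2H}$, and let $a_q$ be their Hellinger distance on the
$q$th octave. If $H\ge1/2$, then $\bar\rho$ is of order $(\sum_qa_q^2)^{1/2}$
(Theorem~\ref{thm:long}). If $H<1/2$, it is of order $\max_qa_q$, up to a power of an
iterated logarithm (Theorem~\ref{thm:anti}). In the second case one set of shifts can
alter many octaves for the price of one. Consequently, in this model with $H$ known, a
bias proportional to the average shift is attainable in Hellinger loss if and only if
$H\ge1/2$. We find the exact order of the minimax bias in both cases
(Theorem~\ref{thm:bias}).

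The lower bound on $\bar\rho$ requires a statistic with bounded partial derivatives
that behaves like a general quadratic form. We obtain it as the free energy of an
auxiliary random field, and several ingredients are borrowed. The nested logarithmic
averages and their stochastic representation come from the Parisi formula \citep{AC}.
The invariance used to control them is the statistical tilt symmetry of disordered
systems \citep{SVBO}; see also \citet{DEHP}. Bounded products with a prescribed linear
part go back to \citet{SZ}, and related constructions appear in \citet{Fournier} and
\citet{BB}. The upper bounds for $H<1/2$ combine Riesz products with the symmetry of
mixed partial derivatives.

Section~2 states and proves the results on $\bar\rho$. Section~3 applies them to
spectral estimation.

\section{The mean absolute distance between fractional processes}

\subsection{Notation}

Integrals in $\lambda$ are over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. A
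spectral density $f$ is even, nonnegative and integrable, and $T_n(f)$ is the
$n\times n$ matrix with entries $\int e^{\ii(j-k)\lambda}f$. All Gaussian laws are
centered. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean,
$\ell^1$ and maximum norms, and $\|\cdot\|_2$ for $L^2$ norms.

For covariance matrices $A$ and $B$, let $\Wa(A,B)$ be the infimum of $\E|X-Y|_1$ over
all couplings of $\mathcal N(0,A)$ and $\mathcal N(0,B)$. By Kantorovich duality and
mollification, it is the supremum of $\E F(Y)-\E F(X)$ over smooth $F$ with bounded
derivatives and $|\nabla F|_\infty\le1$. For $X_\tau\sim\mathcal N(0,A+\tau\Delta)$ we
will use
\begin{equation}\label{interp}
\tfrac{d}{d\tau}\,\E F(X_\tau)=\tfrac12\tr\big(\Delta\,\E\nabla^2F(X_\tau)\big).
\end{equation}
\citet{GNS} showed that
\[
\bar\rho(f,g):=\sup_n\tfrac1n\Wa(T_n(f),T_n(g))=\lim_n\tfrac1n\Wa(T_n(f),T_n(g))
=\inf\E|X_0-Y_0|.
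\]
The infimum is over jointly stationary, not necessarily jointly Gaussian, pairs whose
components are Gaussian with spectral densities $f$ and $g$. Filtering a single white
noise gives
\[
\bar\rho(f,g)\le h(f,g):=\|\sqrt f-\sqrt g\|_2 .
\]

Fix $H\in(0,1)$ and $K\ge2$. Put $d=H-1/2$, $f_0(\lambda)=|\lambda|^{-2d}$ and
\[
\cF_H=\{f:\ K^{-1}f_0\le f\le Kf_0\}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $H$ and
$K$. The octaves are $O_q=\{\pi2^{-q}<|\lambda|\le\pi2^{1-q}\}$ for $q\ge1$, and
\[
a_q=\|(\sqrt f-\sqrt g)\mathbf 1_{O_q}\|_2,\qquad a=\max_qa_q,\qquad
\text{so that}\quad h(f,g)^2=\sum_qa_q^2 .
\]

For $n=2^N$, a block of level $q$ is a dyadic interval of $\{1,\dots,n\}$ of length
$2^q$. Let $\M_q$ average over these blocks, and let $\pi_q=\M_{q-1}-\M_q$. The Haar
vectors $\psi_B$ of the blocks $B$ of level $q$ form an orthonormal basis of the range
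of $\pi_q$. The function
\[
\varphi_q(\lambda):=2^{-q}|\hat\psi_B(\lambda)|^2
=\frac{\sin^4(2^{q-2}\lambda)}{4^{q-1}\sin^2(\lambda/2)}
\]
satisfies $c\mathbf 1_{O_q}\le\varphi_q\le C\min(1,4^q\lambda^2)$. For a sequence $u$
with transform $\hat u\in L^1$, the Cauchy--Schwarz inequality gives
$|\pi_qu|^2\le\frac12\sum_j(u_{j+2^{q-1}}-u_j)^2$. Hence, for $d\ne0$,
\begin{equation}\label{haar}
|\pi_qu|^2\le C\int|\hat u|^2\min(1,4^q\lambda^2),\qquad
\sum_q4^{-|d|q}|\pi_qu|^2\le C\int|\hat u|^2|\lambda|^{2|d|}.
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:long}
Let $1/2\le H<1$. There is $c_H>0$ such that, for all $A>0$ and all spectral densities
$f,g\le Af_0$,
\[
\bar\rho(f,g)\ge c_HA^{-1/2}\Big(\int(f-g)^2/f_0\Big)^{1/2}.
\]
In particular, $c\,h(f,g)\le\bar\rho(f,g)\le h(f,g)$ for all $f,g\in\cF_H$.
\end{theorem}

\begin{theorem}\label{thm:anti}
Let $0<H<1/2$.
\begin{enumerate}
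\item[(i)] For all distinct $f,g\in\cF_H$,
\[
c\,a\le\bar\rho(f,g)\le C\,a\,\big(\log\log(e^e+1/a)\big)^{3/2}.
\]
\item[(ii)] For all distinct $f,g\in\cF_H$, writing $\bar\rho=\bar\rho(f,g)$,
\[
h(f,g)\le C\bar\rho\sqrt{\log(e+1/\bar\rho)}.
\]
This is sharp: for every $\epsilon\in(0,c)$ there is $g\in\cF_H$ with
$\bar\rho(f_0,g)\le\epsilon$ and $h(f_0,g)\ge c\,\epsilon\sqrt{\log(1/\epsilon)}$.
\end{enumerate}
\end{theorem}

\subsection{A lower bound in a hierarchical model}

In this subsection $C$ is an absolute constant. Index $\RR^n$ by
$i=(i_1,\dots,i_\nu)$ in a finite product set $I$. Let $M_k$ average over
$i_1,\dots,i_k$, with $M_0=\mathrm{Id}$. Put $\Pi_k=M_{k-1}-M_k$ and $\VV=\ker M_\nu$,
and let
\[
\Gamma=\sum_{k=1}^\nu\gamma_k\Pi_k,\qquad\gamma_{k+1}\ge2\gamma_k>0 .
\]
Inverses are taken on $\VV$, and $S_+$ is the positive part of a symmetric matrix $S$.

\begin{proposition}\label{prop:hier}
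For every $\kappa>0$ there are $\eta\in(0,1/2]$ and $c_\kappa>0$, depending only on
$\kappa$, with the following property. Let $\Delta$ be symmetric with range in $\VV$,
let $\alpha>0$, and suppose that
\[
\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|_{\rm op}\le\eta,\qquad
\max_i(\Delta\Gamma^{-1}\Delta)_{ii}\le\alpha^2,\qquad
\sum_k\gamma_k^{-1}\|(\Pi_k\Delta\Pi_k)_+\|_\HS^2\ge\kappa n\alpha^2 .
\]
Then $\Wa(\Gamma,\Gamma+\Delta)\ge c_\kappa n\alpha$.
\end{proposition}

We first construct a bounded substitute for the identity map of $\VV$. Give each point
$(i,i')$ of $\Omega=I\times I$ the mass $1/n$. Let $M'$ average over $i'$, let $\bM_k$
average over all $i_l,i_l'$ with $l\le k$, and put $\bd_k=\mathrm{Id}-\bM_k$. For
$w\in\VV$, the vector $w_k=\Pi_kw$ depends only on $i_k,\dots,i_\nu$. Define
\[
L_kw(i,i')=w_k(i_k,i_{k+1},\dots,i_\nu)-w_k(i_k',i_{k+1},\dots,i_\nu).
\]
Taken in decreasing order of $k$, these are martingale differences on $\Omega$, with
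$\bM_kL_kw=0$ and $\|L_kw\|_2^2=2|w_k|^2$. Set
\[
\Psi_k(w)=\exp\Big(\ii\sum_{l\ge k}L_lw\Big),\qquad\Psi_{\nu+1}=1,\qquad
U(w)=\im\sum_{k=1}^\nu\Pi_kM'\Psi_k(w).
\]

\begin{lemma}\label{lem:U}
We have $U(0)=0$ and, for all $v,w\in\VV$,
\[
|U(w)|_\infty\le3,\qquad|DU(w)v|\le C|v|,\qquad|DU(w)v-v|_1\le C|w||v| .
\]
\end{lemma}

\begin{proof}
Let $\varkappa_k=M_ke^{-\ii w_k}$ and $p_k=|\varkappa_k|^2$. Then
$\chi_k:=M'\Psi_k=\prod_{l\ge k}e^{\ii w_l}\varkappa_l$, and
$\Pi_k\chi_k=\chi_k-p_k\chi_{k+1}$. Therefore
\[
\sum_k\Pi_k\chi_k=\chi_1-1+\sum_k(1-p_k)\chi_{k+1}.
\]
Since $(1-p_k)|\chi_{k+1}|\le2(|\chi_{k+1}|-|\chi_k|)$, the first bound follows.

Next write $\Pi_k\chi_k=\chi_{k+1}\varkappa_k(e^{\ii w_k}-\bar\varkappa_k)$ and
differentiate in the direction $v$. The derivatives for different $k$ are orthogonal.
We have $M_k|e^{\ii w_k}-\bar\varkappa_k|^2=1-p_k$. As $M_kv_k=0$, we also have
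$|\partial_v\varkappa_k|^2\le(1-p_k)M_kv_k^2$. Hence
\[
|DU(w)v|^2\le8|v|^2+2\sum_{i\in I}\sum_k(1-p_k)|\partial_v\chi_{k+1}|^2 ,
\]
and, by the product rule and Cauchy--Schwarz,
\[
|\partial_v\chi_{k+1}|^2\le2(M_kv)^2\prod_{l>k}p_l
+2\Big(\sum_lM_lv_l^2\Big)\sum_{l>k}(1-p_l)\prod_{r>k,\,r\ne l}p_r .
\]
Consider independent trials, run from $k=\nu$ down to $1$, with success probabilities
$1-p_k$. After multiplication by $1-p_k$, the two coefficients above are the
probabilities that the first, respectively the second, success occurs at $k$. Each
therefore has sum at most $1$. Doob's inequality for $\max_k|M_kv|$ gives the second
bound.

Finally, $U=\im M'\sum_k\bd_k\Psi_k$ and $v=M'\sum_kL_kv$, while
\[
\bd_k\partial_v\Psi_k-\ii L_kv
=\ii\Big(\sum_{l>k}L_lv\Big)\bd_k\Psi_k+\ii(\Psi_{k+1}-1)L_kv
+\ii\,\bd_k\big[(\Psi_k-\Psi_{k+1})L_kv\big].
\]
Note that $|\Psi_k-\Psi_{k+1}|\le|L_kw|$ and $|\Psi_{k+1}-1|\le|\sum_{l>k}L_lw|$. The
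last term has $L^1(\Omega)$ norm at most $4|w_k||v_k|$. The first two terms are
martingale differences, with square functions at most
\[
\max_k\Big|\sum_{l>k}L_lv\Big|\Big(\sum_k|\bd_k\Psi_k|^2\Big)^{1/2}
\quad\text{and}\quad
\max_k\Big|\sum_{l>k}L_lw\Big|\Big(\sum_k|L_kv|^2\Big)^{1/2}.
\]
Both have $L^1$ norm at most $C|w||v|$, by Cauchy--Schwarz and Doob. The $L^1$ norm of
a martingale is at most a constant times that of its square function \citep{Davis}.
This proves the third bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hier}]
\emph{Step 1: the statistic.}
Regard $\mathbb H=L^2(\Omega;\mathbb C)^\nu$ as a real Euclidean space. Define
\[
\Psi(w)=(\sqrt{\gamma_k}\,\Psi_k(w))_k,\qquad
A_vz=\Big(\ii z_k\sum_{l\ge k}L_lv\Big)_k,\qquad
\cT z=\sum_k\gamma_k^{-1/2}\Pi_k\im M'z_k .
\]
The operators $A_v$ are skew-symmetric, and
\[
\Psi(w+v)=e^{A_v}\Psi(w),\qquad\cT\Psi=U,\qquad\cT\cT^*=\Gamma^{-1}.
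\]

List the positive eigenvalues of all the matrices $\Pi_k\Delta\Pi_k$ as
$\theta_1\ge\dots\ge\theta_\ell>0$. Choose orthonormal eigenvectors $e_j$, with $e_j$
in the range of $\Pi_{k(j)}$. For $\beta,\varepsilon\in(0,1)$ to be fixed later, put
\[
\mu_j=\frac{\varepsilon\theta_j}{\alpha\sqrt{\gamma_{k(j)}}},\qquad
m_j=\frac{\beta\alpha}{\varepsilon\theta_j},\qquad v_j=\mu_je_j,\qquad
s=\varepsilon\sqrt n .
\]
The $m_j$ are nondecreasing, and the hypotheses give
\begin{equation}\label{par}
\kappa s^2\le\sum_j\mu_j^2\le s^2,\qquad
\mu_j^2m_j^2=\frac{\beta^2}{\gamma_{k(j)}},\qquad
\mu_j^2m_j\le\frac{\beta\varepsilon\eta}{\alpha}.
\end{equation}
For $t\in(j-1,j]$ we write $\mu_t,m_t,v_t$ for $\mu_j,m_j,v_j$.

Set $V(\ell,w,z)=\la\Psi(w),z\ra$. For $t\in[j-1,j]$, define recursively
\[
V(t,w,z)=\frac1{m_j}\log\E\exp\big(m_jV(j,w+\sqrt{j-t}\,\zeta v_j,z)\big),
\qquad\zeta\sim\mathcal N(0,1).
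\]
The derivatives of $V$ in $(w,z)$ grow at most polynomially in $z$, uniformly in $w$.
This justifies the differentiations and integrations by parts below. By induction,
$V(t,w+v,z)=V(t,w,e^{-A_v}z)$, so
\begin{equation}\label{sym}
\partial_vV=\la A_v\nabla_zV,z\ra ,
\end{equation}
where $\partial_v$ acts on $w$. Let $z^\perp$ be standard Gaussian on $\ker\cT$. Our
statistic is
\[
F(x)=\E\,V(0,0,\cT^*x+z^\perp),\qquad x\in\VV.
\]

\emph{Step 2: an integration by parts formula.}
Fix $\tau\in[0,1]$ and put $\Sigma=\Gamma+\tau\Delta$. Let $x\sim\mathcal N(0,\Sigma)$
be independent of $z^\perp$, and set $z=\cT^*x+z^\perp$ and $y=\Delta\Sigma^{-1}x$.
Then $x=\Gamma\cT z$ and $\E y_i^2\le2\alpha^2$. The density of $z$ with respect to the
standard Gaussian law on $\mathbb H$ has logarithmic gradient $\tau\cT^*y$.

Let $\omega$ be a Brownian motion independent of $z$, and let
$W_t=\int_0^tv_u\,d\omega_u$. In the filtration generated by $z$ and $\omega$,
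\[
\mathcal E_t=\exp\int_0^tm_u\,dV(u,W_u,z)
\]
is a martingale; the exponent is a finite sum of increments. From now on we work under
the measure with density $\mathcal E_\ell$. The law of $z$ is unchanged. By Girsanov's
theorem,
\[
dW_t=v_t(dB_t+b_t\,dt),\qquad b_t=m_t\partial_{v_t}V(t,W_t,z),
\]
where $B$ is a Brownian motion independent of $z$. Write $W=W_\ell$. Differentiating
the recursion shows that $N_t:=\nabla_zV(t,W_t,z)$ is the conditional expectation of
$\Psi(W)$ at time $t$. Moreover $dN_t=\sigma_t\,dB_t$, where
$\sigma_t=\partial_{v_t}\nabla_zV(t,W_t,z)$.

In particular $\nabla F(x)=\E[U(W)\mid x]$. So $|\nabla F|_\infty\le3$, and
\eqref{interp} becomes
\begin{equation}\label{der}
\tfrac d{d\tau}\E F(x)=\tfrac12\E\la U(W),y\ra .
\end{equation}

For a fixed path $\omega$ we have $\nabla_z\log\mathcal E_t=S_t:=\int_0^tm_u\,dN_u$.
Use \eqref{sym} and integrate by parts in $z$ at fixed $\omega$. The term
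$\tr(A_v\nabla_z^2V)$ vanishes by skew-symmetry. For smooth $g_t=g(t,W_t,z)$ with
polynomially bounded derivatives, we obtain
\begin{equation}\label{ward}
\E[g_tb_t]=m_t\,\E\big\la A_{v_t}N_t,\ \nabla_zg_t+g_tS_t+\tau g_t\cT^*y\big\ra .
\end{equation}

\emph{Step 3: a square function estimate.}
Let $\widetilde N_u$ be an adapted process lying in the convex hull of
$\{N_{u'}:u'\le u\}$. With $\|W\|_2^2=\E|W|^2$, we claim that
\begin{equation}\label{key}
\sum_j\gamma_{k(j)}^{-2}\int_0^\ell\E\la A_{e_j}\widetilde N_u,\sigma_u\ra^2\,du
\le C\|W\|_2^2 .
\end{equation}
Write $N=(\sqrt{\gamma_l}N^l)_l$, and similarly for $\widetilde N$ and $\sigma$. Then
$|N^l|\le1$ and $|\widetilde N^l|\le1$ on $\Omega$. If $k(j)=k$, we have
\[
\la A_{e_j}\widetilde N,\sigma\ra
=\sum_{l\le k}\gamma_l\int_\Omega L_ke_j\,\im\big(\overline{\widetilde N^l}\sigma^l\big).
\]
The functions $L_ke_j/\sqrt2$ with $k(j)=k$ are orthonormal, and they are orthogonal to
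the range of $\bM_k$. So we may replace $\overline{\widetilde N^l}\sigma^l$ by
\[
\overline{\widetilde N^l}\sigma^l-\bM_k\overline{\widetilde N^l}\,\bM_k\sigma^l
=\overline{\widetilde N^l}\,\bd_k\sigma^l+\overline{\bd_k\widetilde N^l}\,\bM_k\sigma^l .
\]

Fix a point of $\Omega$ and consider the martingale $D_u=\bd_kN_u^l$. For the first
term, It\^o's isometry gives $\E\int|\bd_k\sigma^l_u|^2du\le\E|D_\ell|^2$. For the
second, $\bM_kN^l$ is a martingale bounded by $1$. Its remaining quadratic variation
therefore has conditional expectation at most $1$ at every time. Also
$|\bd_k\widetilde N_u^l|\le D_u^*:=\sup_{u'\le u}|D_{u'}|$, an increasing adapted
process. Thus
\[
\E\int_0^\ell(D_u^*)^2|\bM_k\sigma_u^l|^2du\le\E(D_\ell^*)^2\le4\,\E|D_\ell|^2 .
\]
Moreover
\[
\int_\Omega|D_\ell|^2\le\int_\Omega|\Psi_l(W)-\Psi_{k+1}(W)|^2\le2\sum_{r=l}^k|\Pi_rW|^2.
\]
By the inequalities of Bessel and Minkowski, the square root of the part of
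\eqref{key} with $k(j)=k$ is at most
\[
6\sum_{l\le k}\frac{\gamma_l}{\gamma_k}\Big(\sum_{r=l}^k\E|\Pi_rW|^2\Big)^{1/2}.
\]
Since $\gamma_l/\gamma_k\le2^{l-k}$, taking the $\ell^2$ norm in $k$ proves
\eqref{key}.

\emph{Step 4: the last two terms of \eqref{ward} are small.}
Put $\|g\|_*^2=\int_0^\ell\mu_t^2\,\E g_t^2\,dt$. Summation by parts and the
monotonicity of $m$ show that $\widetilde N_u=N_u-S_u/m_u$ is a convex combination of
past values of $N$. Let $\Xi_t^j=\la A_{e_j}N_t,S_t\ra$, so that $\Xi_0^j=0$. Since
$\la A_{e_j}\sigma,\sigma\ra=0$, It\^o's formula gives
\[
d\Xi_u^j=m_u\la A_{e_j}\widetilde N_u,\sigma_u\ra\,dB_u .
\]
Using $m_u\le m_t$ for $u\le t$, we get
$\E(\Xi_t^j/m_t)^2\le\int_0^\ell\E\la A_{e_j}\widetilde N_u,\sigma_u\ra^2du$. For
$t\in(j-1,j]$, \eqref{par} gives
\[
\mu_t^2m_t\la A_{v_t}N_t,S_t\ra=\beta^2\mu_j\gamma_{k(j)}^{-1}\,\Xi_t^j/m_t.
\]
Hence, by Cauchy--Schwarz and \eqref{key},
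\[
\Big|\int_0^\ell\mu_t^2m_t\,\E\big[g_t\la A_{v_t}N_t,S_t\ra\big]dt\Big|
\le C\beta^2\|W\|_2\|g\|_* .
\]

In the last term of \eqref{ward} we may replace $N_t$ by $\Psi(W)$. Its integral
against $\mu_t^2\,dt$ is then $\tau\E\la DU(W)Y,y\ra$, where
$Y=\int\mu_t^2m_tg_tv_t\,dt$. By \eqref{par},
$\|Y\|_2\le\beta\varepsilon\eta\|g\|_*/\alpha$, and Lemma~\ref{lem:U} bounds the term
by $C\beta\eta s\|g\|_*$. Altogether,
\begin{equation}\label{ward2}
\Big|\int_0^\ell\mu_t^2\,\E\big[g_tb_t-m_t\la A_{v_t}N_t,\nabla_zg_t\ra\big]dt\Big|
\le C(\beta^2\|W\|_2+\beta\eta s)\|g\|_* .
\end{equation}

\emph{Step 5: conclusion.}
First take $g=b$, for which $\nabla_zb_t=m_t\sigma_t$. By \eqref{par} and \eqref{key}
with $\widetilde N=N$,
\[
\Big|\int_0^\ell\mu_t^2m_t^2\,\E\la A_{v_t}N_t,\sigma_t\ra\,dt\Big|\le C\beta^2s\|W\|_2.
\]
Since $\|W\|_2\le s+\|b\|_*<\infty$, \eqref{ward2} yields
$\|b\|_*^2\le C\beta(s+\|b\|_*)^2$. For $\beta$ below an absolute constant, it follows
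that $\|W\|_2\le2s$.

Next take $g_t=\la e_j,y\ra/\mu_j$ on $(j-1,j]$. Then $\|g\|_*^2\le2n\alpha^2$. Since
$B$ is independent of $z$, we have $\int\mu_t^2\,\E[g_tb_t]\,dt=\E\la W,y\ra$. Also
$\nabla_zg_t=\mu_j^{-1}\cT^*\Gamma\Sigma^{-1}\Delta e_j$. Put $\bar D=\E\,DU(W)$ and
\[
Q=\Gamma\Sigma^{-1}\Delta\Gamma^{-1/2}
=\Delta\Gamma^{-1/2}\big(\mathrm{Id}+\tau\Gamma^{-1/2}\Delta\Gamma^{-1/2}\big)^{-1}.
\]
Then \eqref{ward2} gives
\[
\E\la W,y\ra\ge\beta\sum_j\mu_j\la\bar De_j,Qe_j\ra
-C\beta(\beta+\eta)\varepsilon n\alpha .
\]
The rows of $Q$ have norm at most $2\alpha$, and they differ from those of
$\Delta\Gamma^{-1/2}$ by at most $2\eta\alpha$. By \eqref{par},
\[
\sum_j\mu_j\la e_j,Qe_j\ra\ge(\kappa-2\eta)\varepsilon n\alpha.
\]
Let $G=\sum_j\zeta_jv_j$, with independent standard normal $\zeta_j$. Cauchy--Schwarz
in each row and Lemma~\ref{lem:U} give
\[
\Big|\sum_j\mu_j\la\bar De_j-e_j,Qe_j\ra\Big|
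\le2\alpha\sum_i\|(\bar DG-G)_i\|_2
\le C\alpha\,\E|\bar DG-G|_1\le C\alpha s^2 .
\]

The same lemma gives $\E|U(W)-W|_1\le Cs^2$ and $\E|U(W)-W|^2\le Cs^2$. Since
$\sum_i\E y_i^4\le Cn\alpha^4$, H\"older's inequality with exponents $4/3$ and $4$
yields $|\E\la U(W)-W,y\ra|\le C\varepsilon^{3/2}n\alpha$. Therefore
\[
\E\la U(W),y\ra\ge\beta\varepsilon n\alpha
\big(\kappa-C\beta-C\eta-C\sqrt\varepsilon/\beta\big).
\]
Choose $\beta$ and $\eta$, and then $\varepsilon$, depending only on $\kappa$, so that
the bracket is at least $\kappa/2$. The function $F$ does not depend on $\tau$.
Integrating \eqref{der} gives
$3\Wa(\Gamma,\Gamma+\Delta)\ge\beta\varepsilon\kappa n\alpha/4$.
\end{proof}

\subsection{The case $H\ge1/2$}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
By scaling, take $A=1$; the constants then depend only on $H$. Assume that
$\mathfrak h^2:=\int(g-f)^2/f_0>0$. Let $n=2^N$, $P=\mathrm{Id}-\M_N$ and
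$T=T_n(g-f)$. For large $N$ we construct a matrix $\Gamma$ as in
Proposition~\ref{prop:hier} such that
\begin{equation}\label{three}
PT_n(f_0)P\preceq C\Gamma,\qquad
\max_i(PT\Gamma^{-1}TP)_{ii}\le C\mathfrak h^2,\qquad
\sum_k\gamma_k^{-1}\|\Pi_kT\Pi_k\|_\HS^2\ge cn\mathfrak h^2 .
\end{equation}
If $d=0$, take $\nu=1$ and $\Gamma=P$. Then \eqref{three} follows from Parseval's
identity. Suppose now that $d>0$, and put $\Gamma_0=\sum_q4^{dq}\pi_q$.

A vector $u_q$ in the range of $\pi_q$ has a discrete primitive of norm at most
$2^q|u_q|$. Thus $\|\hat u_q\mathbf 1_{O_r}\|_2\le C\min(1,2^{q-r})|u_q|$. The sequence
$2^{dj}\min(1,2^{-j})$ is summable over $j\in\mathbb Z$, so Young's inequality gives
$PT_n(f_0)P\preceq C\Gamma_0$. By \eqref{haar}, every column $u$ of $T$ satisfies
$|\Gamma_0^{-1/2}u|\le C\mathfrak h$. The same holds for $TP$, whose columns are those
of $T$ minus their average. So the first two properties in \eqref{three} hold for
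$\Gamma_0$.

For fixed $q$,
\[
\liminf_N\ n^{-1}\|\pi_qT\|_\HS^2\ge\int(g-f)^2\varphi_q\ge c\int_{O_q}(g-f)^2.
\]
Hence $\sum_{q\le q_0}4^{-dq}\|\pi_qT\|_\HS^2\ge cn\mathfrak h^2$ once $q_0$, and then
$N$, are large enough. Applying the first part of \eqref{haar} to $T\mathbf 1_B$, for
the blocks $B$ of level $q+r$, gives
\[
\|\pi_qT\M_{q+r}\|_\HS^2
\le Cn\int(g-f)^2\min(1,4^q\lambda^2)\min(1,4^{-q-r}\lambda^{-2}).
\]
The product of the two minima is at most $\min(4^q\lambda^2,4^{-r})$. Therefore
\[
\sum_{q\le q_0}4^{-dq}\|\pi_qT\M_{q+r}\|_\HS^2\le C4^{-(1-d)r}n\mathfrak h^2 .
\]
By the symmetry of $T$, this also bounds the contribution of the blocks
$\pi_qT\pi_{q'}$ with $q'<q-r$. We can thus fix $r=r(d)$, with $4^{dr}\ge2$, such that
\[
\sum_{|q-q'|\le r}4^{-dq}\|\pi_qT\pi_{q'}\|_\HS^2\ge cn\mathfrak h^2 .
\]

Cut the levels into consecutive groups, either at the even or at the odd multiples of
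$r$. Every pair with $|q-q'|\le r$ lies within one group for at least one of the two
choices. So one choice retains half of the last sum. For this choice, let $\Pi_k$ be
the sum of the $\pi_q$ over the $k$th group $(q_k-2r,q_k]\cap[1,N]$, and put
$\gamma_k=4^{dq_k}$. The coordinate $i_k$ consists of the binary digits in that group.
Then $\Gamma_0\preceq\Gamma\preceq C\Gamma_0$, and \eqref{three} follows.

After exchanging $f$ and $g$ if necessary, the positive parts carry half of the last
sum in \eqref{three}. For $t>0$, the matrix $\Delta=tPTP$ then satisfies the last two
hypotheses of Proposition~\ref{prop:hier}, with $\alpha=Ct\mathfrak h$ and a constant
$\kappa$ that does not depend on $t$. Choose $t=t(H)$ so small that the first
hypothesis holds and $tPT_n(f)P\preceq\Gamma$.

Given any coupling $(X,Y)$ of $\mathcal N(0,T_n(f))$ and $\mathcal N(0,T_n(g))$, add
the same independent $\mathcal N(0,\Gamma-tPT_n(f)P)$ vector to $\sqrt tPX$ and to
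$\sqrt tPY$. This couples $\mathcal N(0,\Gamma)$ with $\mathcal N(0,\Gamma+\Delta)$.
Since $|Pu|_1\le2|u|_1$, we get
\[
2\sqrt t\,n\,\bar\rho(f,g)\ge\Wa(\Gamma,\Gamma+\Delta)\ge c\,t\,n\,\mathfrak h .
\]
The last assertion of the theorem follows because $\mathfrak h$ and $h(f,g)$ are
comparable on $\cF_H$.
\end{proof}

\subsection{The case $H<1/2$}

Now $d<0$, so low frequencies have small variance. A Riesz product can then act on many
octaves at once, because its unwanted terms can be transferred cheaply to the lowest
frequency that they involve.

\begin{proof}[Proof of Theorem~\ref{thm:anti}(i)]
\emph{Lower bound.}
Fix a smooth even function $\phi$ with values in $[0,1]$, equal to $1$ on
$[-2\pi,2\pi]$ and supported in $[-4\pi,4\pi]$. For $q\ge3$, the filter with transfer
function $\phi(2^q\lambda)$ has coefficients of $\ell^1$ norm at most $C$. Apply it to
both components of a stationary coupling, and keep every $L$th value, where
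$L=2^{q-2}$. There is no aliasing. The resulting spectral densities $f'$ and $g'$ are
bounded by $CL^{-1}4^{dq}$, and
\[
\|f'-g'\|_2^2\ge L^{-1}\int_{O_q}(f-g)^2.
\]
Theorem~\ref{thm:long} with $H=1/2$ gives $C\bar\rho(f,g)\ge\bar\rho(f',g')\ge ca_q$.
For $q\le2$, apply that theorem directly to $f$ and $g$.

\emph{Upper bound.}
Let $F$ be as in the dual formula for $\Wa$, on $\RR^n$. Let $X$ have spectral density
$f_\tau=f+\tau(g-f)$, which belongs to $\cF_H$. Put
\[
V=\frac1n\sum_{i=1}^n\partial_iF(X_{1-i},\dots,X_{n-i}),\qquad\text{so that }|V|\le1 .
\]
Let $y_q$ be the value at time $0$ of $X$ filtered by $\mathbf 1_{O_q}(g-f)/f_\tau$.
The $y_q$ are independent, and $\|y_q\|_2\le Ca_q$. By \eqref{interp},
\[
\tfrac d{d\tau}\E F(X_1,\dots,X_n)=\tfrac n2\sum_q\E[Vy_q].
\]
Choose an integer $J\ge2$ with $2^{-J/2}\le a$ and $J\le C\log(e+1/a)$. As
$a_q^2\le C2^{-q}$, the terms with $q>J$ contribute at most $Ca$ to the sum.

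For $q\le J$ put $\zeta_q=cy_q/(a\sqrt{\log J})$, with $c$ so small that
$\|\zeta_q\|_2\le1$ and $\E|1+\zeta_q|\le1+1/J$. Choose $r\ge3$ with $2^{|d|r}\ge J^4$
and $r\le C\log J$. Restrict $q\le J$ to one residue class modulo $r$. By independence,
\begin{equation}\label{riesz}
\Big|\E\Big[V\prod_q(1+\zeta_q)\Big]\Big|\le e .
\end{equation}

We bound the terms of degree $m\ge2$ in this product. Put
$\lambda_0=-(\lambda_1+\dots+\lambda_m)$ modulo $2\pi$, and
\[
\hat V_m(\lambda_1,\dots,\lambda_m)=\frac1n\sum_{i_0,\dots,i_m}
\E[\partial_{i_0}\cdots\partial_{i_m}F]\,e^{\ii(i_0\lambda_0+\dots+i_m\lambda_m)} .
\]
The $m$th Wiener chaos of $V$ has squared norm
$\frac1{m!}\int|\hat V_m|^2\prod_{j=1}^mf_\tau(\lambda_j)\le1$. Since $\hat V_m$ is
symmetric in all of $\lambda_0,\dots,\lambda_m$, we also have
\[
\int|\hat V_m|^2\prod_{j=0}^{m-1}f_\tau(\lambda_j)\le m!\,.
\]
Let $q_1<\dots<q_m$ belong to the residue class. On $O_{q_1}\times\dots\times O_{q_m}$
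we have $|\lambda_0|\ge|\lambda_1|/2$, and hence
$f_\tau(\lambda_m)\le C4^{dr(m-1)}f_\tau(\lambda_0)$. Gaussian integration by parts and
Cauchy--Schwarz give
\[
\big|\E[V\zeta_{q_1}\cdots\zeta_{q_m}]\big|
\le\Big(\int_{O_{q_1}\times\dots\times O_{q_m}}|\hat V_m|^2
\prod_{j=1}^mf_\tau(\lambda_j)\Big)^{1/2}
\le C\sqrt{m!}\,J^{-4(m-1)} .
\]
There are at most $J^m$ such terms, and $m\le J$. Their sum over all $m\ge2$ is
therefore bounded, and \eqref{riesz} gives $|\sum_q\E[V\zeta_q]|\le C$ in each class.
Summing over the $r$ classes, we get $|\sum_q\E[Vy_q]|\le Ca(\log J)^{3/2}$. It remains
to integrate in $\tau$.
\end{proof}

For perturbations that are diagonal in the Haar basis, the iterated logarithm can be
removed.

\begin{lemma}\label{lem:tree}
Let $d<0$, $n=2^N$ and $x\sim\mathcal N(0,\sum_q4^{dq}\pi_q)$. If $F$ is smooth with
bounded derivatives and $|\nabla F|_\infty\le1$, then
\[
\sum_{q=1}^N2^{Hq}\big|\tr\big(\pi_q\,\E\nabla^2F(x)\big)\big|\le Cn .
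\]
\end{lemma}

\begin{proof}
Write $x=\sum_B2^{dq(B)}\xi_B\psi_B$, where $q(B)$ is the level of $B$ and the $\xi_B$
are independent standard normal variables. Averaging $F$ does not change the traces, so
we may assume that $F$ is even and invariant under exchanging the two halves of any
block. These exchanges generate a group that is transitive on the sites. Put
$U=\nabla F(x)$. Let $\mathsf P_s$ be the Ornstein--Uhlenbeck semigroup in $\xi$. Then
$\mathsf P_sU$ is the gradient of another function with all these properties.

For random vectors, put $(Y,Z)=n^{-1}\E\la Y,Z\ra$, with norm $\|\cdot\|$. For
$r\ge1$, let $\mathcal S_{q,r}$ be the space of square integrable random vectors with
two properties:
\begin{itemize}
\item they are constant on the blocks of level $(q-r)_+$;
\item on each block $B$ of level $q$, they depend only on the $\xi_{B'}$ with
$B'\subset B$ and $q(B')>q-r$.
\end{itemize}
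The projection onto $\mathcal S_{q,r}$ commutes with $\mathsf P_s$ and with the
symmetries. Let $\Lambda_{q,r}(U)$ be the norm of the projection of $U$. With
$\vartheta=2^{d/16}<1$, set
\[
\Lambda(U)=\sum_{r\ge1}\vartheta^r\sum_{q=1}^N\Lambda_{q,r}(U)\le CN .
\]
We will show that
\begin{equation}\label{absorb}
\Lambda(\mathsf P_sU)\le Cs^{-1/2}+\tfrac12\Lambda(U),\qquad0<s\le1 .
\end{equation}
Applying this to $\mathsf P_sU$ for $s=2^{-j}$ and iterating gives
$\Lambda(\mathsf P_1U)\le C\sum_j2^{-j/2}\le C$. The vector
$Z=2^{q/2}\sum_{q(B)=q}\xi_B\psi_B$ has norm $1$ in $\mathcal S_{q,1}$, and
\[
n^{-1}2^{Hq}\tr(\pi_q\E\nabla^2F)=(U,Z)=e\,(\mathsf P_1U,Z).
\]
So \eqref{absorb} implies the lemma.

Fix $r$ and $s$. Project $\mathsf P_sU$ onto $\mathcal S_{q,r}$, normalize, apply
$\mathsf P_s$ again, and call the result $Z_q$. If the projection vanishes, set
$Z_q=0$. Then $Z_q$ is odd in $\xi$, and $(U,Z_q)=\Lambda_{q,r}(\mathsf P_sU)$. By
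transitivity, every site $i$ satisfies $\E Z_q(i)^2\le1$ and
$\E|\nabla_\xi Z_q(i)|^2\le1/s$. For small $t>0$, put
\[
Y_q(i)=t\big(Z_q(i)+|Z_q(i)|-\E|Z_q(i)|\big).
\]
These variables are centered and at least $-1$. They satisfy $\E Y_q(i)^2\le4t^2$ and
$\E|\nabla_\xi Y_q(i)|^2\le4t^2/s$. Since $U$ is odd,
$(U,Y_q)=t\Lambda_{q,r}(\mathsf P_sU)$.

Restrict $q$ to a residue class modulo $4r$. At each site the $Y_q$ are then
independent. So $R=\prod_q(1+Y_q)$ is nonnegative with mean $1$, and $|(U,R)|\le1$.
Expand
\[
R=1+\sum_qY_q+\sum_{k<l}R_{kl},\qquad R_{kl}=Y_kY_l\prod_{k<q<l}(1+Y_q).
\]
Put $D=l-k\ge4r$. Then $R_{kl}\in\mathcal S_{l,D+r}$, and at every site
\[
\E R_{kl}(i)^2+\E|\nabla_\xi R_{kl}(i)|^2\le\Theta^2:=Ct^4s^{-1}D(1+4t^2)^D .
\]
We claim that
\begin{equation}\label{repair}
|(U,R_{kl})|\le2\cdot2^{dD/4}\,\Theta\,\Lambda_{l,D+r}(U).
\end{equation}

Let $q^*=k+D/2$. Because of the factor $Y_k$, the values of $R_{kl}$ on different
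blocks of level $k$ are uncorrelated. Hence $\M_{q^*}R_{kl}$, which belongs to
$\mathcal S_{l,D+r}$, has norm at most $2^{-D/4}\Theta\le2^{dD/4}\Theta$.

To treat $R_{kl}-\M_{q^*}R_{kl}$, fix a block $B$ of level $l$. For $B'\subset B$ with
$k-r<q(B')\le q^*$, put $p_{B'}=2^{-dq(B')}\la R_{kl},\psi_{B'}\ra$. Let
$\delta p=\sum(\xi_{B'}p_{B'}-\partial_{\xi_{B'}}p_{B'})$ be the Gaussian divergence.
Then
\[
\E\la U,\mathbf 1_B(R_{kl}-\M_{q^*}R_{kl})\ra=\E[F\,\delta p],
\]
and the standard bound on the divergence \citep[Section~1.3]{Nualart} gives
\[
\E(\delta p)^2\le\E|p|^2+\E\|\nabla_\xi p\|_\HS^2\le4^{-dq^*}2^l\Theta^2 .
\]
Let $\mathcal C$ be the set of variables $\xi_{B'}$ with $B'\subset B$ and
$q(B')>l-r$. Among the factors of $R_{kl}$, only the centered factor $Y_l$ depends on
them. So $\delta p$ has mean zero when $\mathcal C$ is integrated out. Let
$\mathsf N_{\mathcal C}$ be the number operator in these variables, and put
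$p'=\nabla_{\mathcal C}\mathsf N_{\mathcal C}^{-1}\delta p$. Then $\delta p'=\delta p$
and $\E|p'|^2\le\E(\delta p)^2$. It follows that
\[
\E[F\,\delta p]=\E\Big\la U,\sum_{\xi_{B'}\in\mathcal C}2^{dq(B')}p'_{B'}\psi_{B'}\Big\ra .
\]
Summed over $B$, the vectors on the right form an element of $\mathcal S_{l,D+r}$. Its
norm is at most $2^{d(l-r-q^*)}\Theta\le2^{dD/4}\Theta$. This proves \eqref{repair}.

If $1+4t^2\le\vartheta^{-2}$, the right side of \eqref{repair} is at most
$Ct^2s^{-1/2}\vartheta^{D+r}\Lambda_{l,D+r}(U)$. Summing over $k<l$ and over the $4r$
classes gives
\[
t\sum_q\Lambda_{q,r}(\mathsf P_sU)\le4r+Ct^2s^{-1/2}\Lambda(U).
\]
Multiply by $\vartheta^r/t$, sum over $r$, and take $t=c\sqrt s$ with $c$ small. This
proves \eqref{absorb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anti}(ii)]
We have $h(f,g)^2\le\sum_q\min(a^2,C2^{-q})\le Ca^2\log(e+1/a)$. The first claim thus
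follows from the lower bound in~(i).

For the second, let $t$ be small, and put
\[
J=\lfloor\log_2(1/t)\rfloor,\qquad\Delta_J=\sum_{q\le J}2^{Hq}\varphi_q,\qquad
g=f_0+t\Delta_J .
\]
We have $0\le\Delta_J\le C2^{HJ}\min(1,4^J\lambda^2)\le C2^{(1-H)J}f_0$. Hence
$f_0\le g\le(1+Ct^H)f_0$, and $g\in\cF_H$. Also $\int_{O_q}\Delta_J^2/f_0\ge c$ for
each $q\le J$. Therefore $h(f_0,g)\ge ct\sqrt J$.

It remains to show that $\bar\rho(f_0,g)\le Ct$; we then take $t=\epsilon/C$. Let
$n\ge2^J$, and let $F$ be as in the dual formula on $\RR^n$. Put
$\mathsf H=\E\nabla^2F(X)$, where $X$ has spectral density $f_0+\tau t\Delta_J$. For
$0\le j<2^J$, embed $\{1,\dots,n\}$ in the interval $\{1-j,\dots,2^N-j\}$, where
$2n\le2^N<4n$. Let $\pi_q^{(j)}$ be the Haar projections of this interval.

By \eqref{haar}, the covariance of $X$ on this interval dominates
$c\sum_q4^{dq}\pi_q^{(j)}$. Average $F$ over the independent Gaussian remainder and
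rescale. Lemma~\ref{lem:tree} then gives
\[
\Big|\sum_{q\le J}2^{Hq}\tr(\pi_q^{(j)}\mathsf H)\Big|\le Cn .
\]
On $\{1,\dots,n\}$, the average of $\pi_q^{(j)}$ over $j$ is $T_n(\varphi_q)$. So
$|\tr(T_n(\Delta_J)\mathsf H)|\le Cn$, and \eqref{interp} completes the proof.
\end{proof}

\section{Estimation of the spectrum from shifted observations}

\subsection{Estimation method and asymptotic results}

Let $X$ be Gaussian with unknown spectral density $f\in\cF_H$, where $H$ and $K$ are
known. We observe a vector $Z=(Z_1,\dots,Z_n)$, which may depend on $X$ in any way,
subject to
\begin{equation}\label{model}
\frac1n\sum_{i=1}^n\E|Z_i-X_i|\le\epsilon .
\end{equation}
This includes every rule for rounding the $X_i$ to an adjacent point of a grid of mesh
$\epsilon$. It also includes rounding the cumulative sums with mesh $\epsilon/2$ and
then differencing. The minimax asymptotic bias is
\[
\mathcal B_H(\epsilon)=\inf_{(\hat f_n)}\ \sup_{f\in\cF_H}\ \limsup_{n\to\infty}\
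\sup_Z\ \E\,h(\hat f_n(Z),f),
\]
where the last supremum is over all $Z$ satisfying \eqref{model}.

We use a minimum distance estimator, following the principle of \citet{DL}. Let
$(f_j)_{j\ge1}$ be dense in $\cF_H$ for $h$, and write $\E_j$ for expectation under
$f_j$. Choose $p_n\to\infty$, with $p_n\le\log(3n)$, so slowly that
\[
\Wa(T_n(f_j),T_n(f_k))\ge\tfrac n2\,\bar\rho(f_j,f_k)\qquad\text{for all }j,k\le p_n .
\]
Let $F_{jk}$ be a function, $1$-Lipschitz for $|\cdot|_1$, that attains the left side
in Kantorovich duality. Define $\hat f_n=f_{\hat l}$, where $\hat l$ minimizes over
$l\le p_n$ the discrepancy
\[
D_l=\max_{j,k\le p_n}|F_{jk}(Z)-\E_lF_{jk}| .
\]
This estimator does not depend on $\epsilon$.

\begin{theorem}\label{thm:bias}
For $0<\epsilon<c$,
\[
c\,\varpi_H(\epsilon)\le\mathcal B_H(\epsilon)\le C\,\varpi_H(\epsilon),\qquad\varpi_H(\epsilon)=
\begin{cases}
\epsilon&\text{if }1/2\le H<1,\\[2pt]
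\epsilon\sqrt{\log(e+1/\epsilon)}&\text{if }0<H<1/2 .
\end{cases}
\]
The upper bound is attained by the estimator above.
\end{theorem}

\begin{proof}
Fix $f\in\cF_H$ and $l$, and take $n$ so large that $l\le p_n$. By construction,
$\frac n2\bar\rho(\hat f_n,f_l)\le D_{\hat l}+D_l\le2D_l$. Moreover
\[
D_l\le|Z-X|_1+n\,h(f,f_l)+\max_{j,k\le p_n}|F_{jk}(X)-\E F_{jk}(X)| .
\]
By the Gaussian Poincar\'e inequality, each $F_{jk}(X)$ has variance at most
$n\|T_n(f)\|_{\rm op}\le Cn^{1+2\max(d,0)}$. Since $d<1/2$, the last maximum has
expectation $o(n)$. Letting $h(f,f_l)\to0$, we obtain
\[
\limsup_n\ \sup_Z\ \E\,\bar\rho(\hat f_n,f)\le4\epsilon .
\]
Theorems~\ref{thm:long} and~\ref{thm:anti} give $h\le C\varpi_H(\bar\rho)$ on $\cF_H$.
Since $\varpi_H(u)\le(1+u/\epsilon)\varpi_H(\epsilon)$ for all $u>0$, the upper bound
follows.

For the lower bound, there is $g\in\cF_H$ with $\bar\rho(f_0,g)\le\epsilon$ and
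$h(f_0,g)\ge c\varpi_H(\epsilon)$. If $H\ge1/2$, take $g=(1+c\epsilon)^2f_0$. If
$H<1/2$, use Theorem~\ref{thm:anti}(ii). An optimal coupling turns a sample from $f_0$
into a sample from $g$ while respecting \eqref{model}. The same law of $Z$ is therefore
admissible under both densities. Under one of them, the risk is at least $h(f_0,g)/2$.
\end{proof}

\subsection{Remarks}

\begin{remark}
For $H<1/2$, no estimator that is consistent in Hellinger distance on $\cF_H$ has a
bounded local-shift sensitivity. Indeed, suppose that
$h(\hat f_n(x),\hat f_n(x'))\le L|x-x'|_1/n$ for all $x$, $x'$ and $n$. Consistency
would give $h\le L\bar\rho$ on $\cF_H$, contrary to Theorem~\ref{thm:anti}(ii). This
obstruction concerns the whole spectrum. It does not affect the estimation of $H$
within the fractional Gaussian noise family.
\end{remark}

\begin{remark}
The lower bound in Theorem~\ref{thm:bias} is for the worst shifts allowed by
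\eqref{model}; a known rounding rule may be less harmful. Gross errors of unrestricted
size are not covered, and the estimator is not meant to be computationally efficient.
We do not know the optimal power of the iterated logarithm in
Theorem~\ref{thm:anti}(i). That factor does not enter Theorem~\ref{thm:bias}.
\end{remark}

\footnotesize
\begin{thebibliography}{99}

\bibitem[Auffinger and Chen(2015)]{AC}
A.~Auffinger and W.-K.~Chen. The Parisi formula has a unique minimizer.
\emph{Comm. Math. Phys.}, 335:1429--1444, 2015.

\bibitem[Bourgain and Brezis(2003)]{BB}
J.~Bourgain and H.~Brezis. On the equation $\operatorname{div}Y=f$ and application to
control of phases. \emph{J. Amer. Math. Soc.}, 16:393--426, 2003.

\bibitem[Chao and Dobriban(2023)]{CD}
P.~Chao and E.~Dobriban. Statistical estimation under distribution shift: Wasserstein
perturbations and minimax theory. arXiv:2308.01853, 2023.

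\bibitem[Coeurjolly(2008)]{Co08}
J.-F.~Coeurjolly. Hurst exponent estimation of locally self-similar Gaussian processes
using sample quantiles. \emph{Ann. Statist.}, 36:1404--1434, 2008.

\bibitem[Coeurjolly and Kortas(2011)]{CK}
J.-F.~Coeurjolly and H.~Kortas. Expectiles for subordinated Gaussian processes with
applications. arXiv:1107.0540, 2011.

\bibitem[Davis(1970)]{Davis}
B.~Davis. On the integrability of the martingale square function.
\emph{Israel J. Math.}, 8:187--190, 1970.

\bibitem[Dembin et~al.(2024)]{DEHP}
B.~Dembin, D.~Elboim, D.~Hadas, and R.~Peled. Minimal surfaces in random environment.
arXiv:2401.06768, 2024.

\bibitem[Donoho and Liu(1988)]{DL}
D.~L.~Donoho and R.~C.~Liu. The ``automatic'' robustness of minimum distance
functionals. \emph{Ann. Statist.}, 16:552--586, 1988.

\bibitem[Fournier(1974)]{Fournier}
J.~J.~F.~Fournier. An interpolation problem for coefficients of $H^\infty$ functions.
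\emph{Proc. Amer. Math. Soc.}, 42:402--408, 1974.

\bibitem[Gray et~al.(1975)]{GNS}
R.~M.~Gray, D.~L.~Neuhoff, and P.~C.~Shields. A generalization of Ornstein's $\bar d$
distance with applications to information theory. \emph{Ann. Probab.}, 3:315--328, 1975.

\bibitem[Hampel(1974)]{Hampel}
F.~R.~Hampel. The influence curve and its role in robust estimation.
\emph{J. Amer. Statist. Assoc.}, 69:383--393, 1974.

\bibitem[La~Spada and Lillo(2011)]{LSL}
G.~La~Spada and F.~Lillo. The effect of round-off error on long memory processes.
arXiv:1107.4476, 2011.

\bibitem[L\'evy-Leduc et~al.(2011)]{LL}
C.~L\'evy-Leduc, H.~Boistard, E.~Moulines, M.~S.~Taqqu, and V.~A.~Reisen. Robust
estimation of the scale and of the autocovariance function of Gaussian short- and
long-range dependent processes. \emph{J. Time Series Anal.}, 32:135--156, 2011.

\bibitem[Liu et~al.(2021)]{Liu}
Z.~Liu, J.~Park, T.~Rekatsinas, and C.~Tzamos. On robust mean estimation under
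coordinate-level corruption. In \emph{Proc. ICML}, 2021. arXiv:2002.04137.

\bibitem[Mandelbrot and Van~Ness(1968)]{MVN}
B.~B.~Mandelbrot and J.~W.~Van~Ness. Fractional Brownian motions, fractional noises and
applications. \emph{SIAM Rev.}, 10:422--437, 1968.

\bibitem[Newey and Powell(1987)]{NP}
W.~K.~Newey and J.~L.~Powell. Asymmetric least squares estimation and testing.
\emph{Econometrica}, 55:819--847, 1987.

\bibitem[Nualart(2006)]{Nualart}
D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition,
2006.

\bibitem[Papantoni-Kazakos and Gray(1979)]{PG}
P.~Papantoni-Kazakos and R.~M.~Gray. Robustness of estimators on stationary
observations. \emph{Ann. Probab.}, 7:989--1002, 1979.

\bibitem[Pittas and Pensia(2024)]{PP}
T.~Pittas and A.~Pensia. Optimal robust estimation under local and global corruptions:
stronger adversary and smaller error. arXiv:2410.17230, 2024.

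\bibitem[R\"uschendorf and Sei(2012)]{RS}
L.~R\"uschendorf and T.~Sei. On optimal stationary couplings between stationary
processes. \emph{Electron. J. Probab.}, 17, 2012.

\bibitem[Salem and Zygmund(1947)]{SZ}
R.~Salem and A.~Zygmund. On lacunary trigonometric series.
\emph{Proc. Nat. Acad. Sci. USA}, 33:333--338, 1947.

\bibitem[Schulz et~al.(1988)]{SVBO}
U.~Schulz, J.~Villain, E.~Br\'ezin, and H.~Orland. Thermal fluctuations in some random
field models. \emph{J. Stat. Phys.}, 51:1--27, 1988.

\end{thebibliography}

\end{document}
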